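# Log-Damped Q(λ): The Optimal Worst-Case Speedup of Deterministic Methods with Exact Multistep Returns

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We construct a two-action MDP on which exact Gated Q(λ) is at most about twice as fast as value iteration. This holds from zero initialization, under ε-greedy behavior, for every schedule of its hyperparameters.

   **Context:** Daley (2026) derives a contraction modulus that can be far below γ. That analysis freezes the gate, whereas our example updates it with the estimates.

2. We introduce Log-Damped Q(λ), which applies the variable Q(λ) operator once per round and chooses its own behavior policy and bootstrap values. With a fixed number $A$ of actions and horizon $H\to\infty$, its guaranteed rate is $(1-o(1))\log_A H$ times that of value iteration, for any number of states.

   **Context:** Comparable guarantees for Peng's Q(λ) (Kozuno et al., 2021) and policy mirror descent (Johnson et al., 2023) only match value iteration.

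3. We prove that this speedup, including its leading constant, is optimal among guarantees that are uniform in the number of states. The bound covers every deterministic method that computes a bounded number of arbitrary expected returns per round.

   **Context:** The closest lower bounds assume a particular update (Johnson et al., 2023) or a span condition (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023).

## Abstract

With its traces frozen, a multistep Q-learning operator can contract much faster than the Bellman operator. We ask how much of this speed is available for finding optimal values. Consider finite MDPs with $A\ge2$ actions, rewards in $[-1,1]$, and horizon $H=1/(1-\gamma)$. In each round, a deterministic method obtains the exact expectations of a bounded number of returns of its choice, under behavior policies of its choice. We show that guaranteeing error $\eta H$, uniformly in the number of states, takes
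$$(1+o(1))\,\frac{H\ln(1/\eta)}{\log_A H}$$
rounds, for fixed $A$ as $H\to\infty$ and $\eta\to0$. The optimal speedup over value iteration is therefore $\log_A H$. It is attained by a new algorithm that applies one Q(λ) operator per round and moves its estimates by the logarithm of their error. In contrast, on a two-action example, Gated Q(λ) with ε-greedy behavior and zero initialization gains at most a factor of about two, however it is tuned.

## 1 Introduction

Multistep returns are meant to carry information across many transitions in one update. The benchmark is exact one-step Q-learning, or value iteration, which needs about $H\ln(1/\eta)$ updates to shrink its error by a factor $\eta$. Watkins' Q(λ) (Watkins, 1989) extends the update until the first non-greedy action. Peng's Q(λ) (Peng & Williams, 1996) continues past such actions and accepts a bias.

Daley (2026) places both methods in a class with state-action-dependent traces and proposes a gate that interpolates between them. His contraction modulus approaches zero as the expected trace approaches one. However, it describes convergence to a generally biased fixed point with the traces and behavior held fixed. It leaves open how quickly the class can find the optimal values when those choices adapt.

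Existing results suggest that nothing is gained in the worst case. The control guarantee for Retrace has rate γ (Munos et al., 2016). Peng's Q(λ) with a behavior policy that tracks the greedy policy has a guarantee no better than γ (Kozuno et al., 2021). Johnson et al. (2023) show that γ is the optimal dimension-free rate of policy mirror descent from a worst-case initial policy. Goyal & Grand-Clément (2023) and Lee & Ryu (2023) give lower bounds for methods that combine Bellman residuals linearly. Rowland et al. (2020) treat general returns, but their trade-off concerns policy evaluation and involves variance. None of these lower bounds covers arbitrary returns in control.

We show that an unbounded gain is possible when the number of actions is fixed, and we determine its size. A uniformly random policy makes $\ell$ prescribed choices with probability $A^{-\ell}$. A payoff of order $H$ therefore leaves a signal of order one about $\log_A H$ decisions away. Our algorithm exploits signals of this size in every MDP. Our lower bound hides a payoff behind successive blocks of this length and forces any deterministic method to spend one round on each block.

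## 2 Background

An MDP has a finite state set, $A\ge2$ actions, a transition operator $P$, rewards $r(s,a)\in[-1,1]$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The values of a policy are $q_\pi,v_\pi$, and the optimal values are $q_*,v_*$. Inequalities between tables hold entrywise, and $\|\cdot\|$ is the maximum norm. Value iteration from zero has error at most $\gamma^K H$ after $K$ updates.

Fix a behavior policy $b$ and traces $\lambda(s,a)\in[0,1]$, and put $c(s)=\sum_a b(a|s)\lambda(s,a)$. The *variable Q(λ) operator* of Daley (2026) maps a table with row maxima $V(s)$ to the solution $L$ of
$$L=r+\gamma PY,\qquad Y(s)=\sum_a b(a|s)\lambda(s,a)L(s,a)+(1-c(s))V(s). \tag{1}$$
For frozen $b$ and $\lambda$, it contracts with modulus $\gamma(1-c_{\min})/(1-\gamma c_{\min})$. Gated Q(λ) uses trace $\lambda$ for the greedy action and $\lambda\chi$ for the others, where $\chi\in[0,1]$.

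We also need standard facts about entropy regularization (Asadi & Littman, 2017; Geist et al., 2019). For a distribution $\pi$ over actions, let $\Omega(\pi)=\sum_a\pi(a)\ln(A\pi(a))\in[0,\ln A]$. For a row $f\in\mathbb R^A$ and a temperature $\tau>0$, define
$$J_\tau(\pi,f)=\mathbb E_\pi f-\tau\Omega(\pi),\qquad M_\tau f=\max_\pi J_\tau(\pi,f)=\tau\ln\Big(\frac1A\sum_a e^{f(a)/\tau}\Big).$$
The quantity $M_\tau f$ is nonincreasing in $\tau$ and lies in $[\max f-\tau\ln A,\ \max f]$. The maximizer is $\mu=\operatorname{softmax}(f/\tau)$, and for every row $z$,
$$J_\tau(\pi,f+z)=M_\tau f+\mathbb E_\pi z-\tau\,\mathrm{KL}(\pi\|\mu). \tag{2}$$

Applying these maps row by row gives the operators
$$T_\tau q=r+\gamma PM_\tau q,\qquad T^\pi_\tau q=r+\gamma PJ_\tau(\pi,q).$$
Both are monotone γ-contractions, and adding a constant $u$ to the input adds $\gamma u$ to the output. Their fixed points $q_\tau$ and $q^\pi_\tau$ satisfy
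$$q^\pi_\tau\le q_\pi,\qquad q^\pi_\tau\le q_\tau,\qquad q_*-\gamma H\tau\ln A\le q_\tau\le q_*. \tag{3}$$

## 3 Return-Based Methods

We want a lower bound that does not depend on the form of the return, so we work in a class much larger than (1).

**Definition 1.** A *query* consists of a behavior policy, possibly history-dependent, and a real measurable function $G$ of the whole trajectory $(S_0,A_0,R_1,S_1,\dots)$. We require $G$ to be integrable from every starting pair in every MDP on the given states and actions. The *answer* is the exact table
$$(s,a)\mapsto\mathbb E[G\mid S_0=s,A_0=a].$$
A *deterministic return-based method of width $w$* knows the states, the actions, and γ. In each round it submits at most $w$ queries, chosen as any function of the earlier answers. After its last round it outputs a table and a policy.

One application of (1) is one query. So is an exact policy evaluation, an importance-weighted return, or a return that depends on all earlier tables. Memory, computation, and variance are unrestricted. A round can be viewed as an idealized target-network period, in which the targets are fixed and then fitted perfectly.

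## 4 Log-Damped Q(λ)

Our algorithm keeps two tables. The table $Q$ determines a softmax behavior policy, and the table $B$ supplies bootstrap values.

Assume $H\ge e^6$, and choose $m\ge1$ with $m^2e^{m+5}\le H$. The largest such $m$ is at least $\ln H-2\ln\ln H-5$. Set
$$\theta=\frac{m}{H\ln A},\qquad k_0=\lceil2/\theta\rceil,\qquad \tau_k=\frac{(1+\theta)^{-\max(k-k_0,\,0)}}{\ln A}. \tag{4}$$
The temperature is thus constant for $k_0$ rounds and then decays geometrically.

> **Algorithm 1: Log-Damped Q(λ)**
>
> Initialize $Q_0=B_0\equiv-H$. For $k=0,1,\dots$:
>
> 1. Set $\pi_k(\cdot|s)=\operatorname{softmax}(Q_k(s,\cdot)/\tau_k)$.
> 2. Compute $L_k$ from (1) with $b=\pi_k$, $\lambda\equiv\gamma$, and
> $$V(s)=\sum_a\pi_k(a|s)B_k(s,a)-H\tau_k\,\Omega(\pi_k(\cdot|s)).$$
> 3. Update every entry:
> $$Q_{k+1}=Q_k+\tau_{k+1}\ln\Big(1+\frac{L_k-Q_k}{2\tau_{k+1}}\Big)-\tau_{k+1},\qquad B_{k+1}=L_k-\tau_{k+1}.$$

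Step 2 is the only access to the MDP. It is one application of Peng's operator to a table with constant rows $V(s)$. If a full-support behavior policy $b$ is imposed, the traces $\gamma\pi_k(a|s)/b(a|s)$ give the same expectation, although they may exceed one.

The logarithm in step 3 has two useful properties. First, when a distant signal is attenuated by a factor $A$, the resulting update shrinks by at most the additive amount $\tau\ln A$. This is the same amount that $M_\tau$ may already lose at one decision. Second, the logarithm is concave, so averaging over random transitions can only help. Subtracting $\tau_{k+1}$ leaves room for the temperature to fall.

Several ingredients are familiar. A linear step from $Q_k$ toward the regularized value of $\pi_k$ is entropy-regularized natural policy gradient (Cen et al., 2022). At a fixed temperature, our step multiplies each action probability by an affine function of its return. This resembles reward-weighted updates (Dayan & Hinton, 1997) and the wealth-weighted mixtures of portfolio theory (Cover, 1991). The new step is to take the logarithm relative to the running table $Q_k$, which yields a bound on the Bellman residual.

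## 5 Hyperparameter Study

Before analyzing Algorithm 1, we check whether tuning the original gate could achieve the same speedup. Let *exact Gated Q(λ)* start from $Q_0=0$ and repeatedly apply (1). At iteration $k$ it uses hyperparameters $\lambda_k,\chi_k$ and an $\epsilon_k$-greedy behavior policy. The greedy action is computed from $Q_k$, with ties broken by a fixed order. This family includes Watkins' and Peng's methods, uniform behavior, and policy iteration.

**Proposition 1.** *For every γ and $K$, there is a deterministic two-action MDP with $2K+5$ states on which exact Gated Q(λ) satisfies*
$$\|Q_K-q_*\|\ge\gamma^{2K+2}H$$
*for every schedule $(\lambda_k,\chi_k,\epsilon_k)\in[0,1]^3$.*

*Proof.* See Appendix A.1. ∎

The example alternates between states where exploration could reveal a reward and states where it leads off a cliff. The gate treats the two kinds of exploration alike. Whatever positive signal it admits at one state is cancelled at the next.

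## 6 Analysis

Our analysis concerns exact expectations. We first show what one round of Algorithm 1 accomplishes, then derive its rate, and finally prove a matching lower bound.

### 6.1 Progress in One Round

**Definition 2.** Let $\pi=\operatorname{softmax}(Q/\tau)$. The triple $(Q,B,\tau)$ has *deficit at most $d\ge0$* if
$$\text{(I)}\quad Q\le B\le T^\pi_\tau B,\qquad\qquad\text{(II)}\quad T_\tau Q\le Q+d.$$

Condition (I) ensures that the policy earns at least $Q$. Condition (II) ensures that no policy earns much more. The next result shows that a round preserves the first condition and controls the second.

**Proposition 2.** *Let $(Q,B,\tau)$ have deficit at most $d$. Let $\vartheta\ge0$, and put*
$$\tau'=\frac{\tau}{1+\vartheta},\qquad X=1+\frac{Hd}{2\tau'}.$$
*Suppose that $(\vartheta\log_2A)^2X\le1/H$. Then one round of Algorithm 1 with temperatures $\tau,\tau'$ is well defined. Its output $(Q',B',\tau')$ satisfies (I) and*
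$$T_{\tau'}Q'\le Q'+d+\vartheta\tau'\ln A-\frac{\tau'(\ln X-2)}{H}. \tag{5}$$

*Proof.* See Appendix A.2. We view discounting as termination with probability $1/H$ and apply Jensen's inequality to the update. ∎

In (5), cooling costs $\vartheta\tau'\ln A$, while the update gains about $\tau'(\ln X)/H$. Keeping $X$ near $H/\ln^2H$ lets us cool at a rate of about $(\log_AH)/H$.

### 6.2 Convergence Rate

**Theorem 1.** *Let $H\ge e^6$, and choose the parameters as in (4). In every finite MDP with rewards in $[-1,1]$, after $K$ rounds Algorithm 1 satisfies*
$$\max\big\{\|q_*-Q_K\|,\ \|v_*-v_{\pi_K}\|\big\}\le15H\Big(1+\frac{m}{H\ln A}\Big)^{-K}.$$

*Proof.* See Appendix A.3. ∎

The bound has no asymptotic bias and does not involve the number of states. It is consistent with the lower bound of Johnson et al. (2023), which concerns a different update and an adversarial initial policy.

### 6.3 Lower Bound and Optimal Speedup

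**Theorem 2.** *Fix $\gamma\in(0,1)$, $A\ge2$, and $K,w\ge1$, and let $\ell=\lceil\log_AH\rceil$. There is a finite state set with the following property. For every deterministic return-based method with $K$ rounds and width $w$, some MDP on these states makes its output table $\widehat Q$ satisfy*
$$\|\widehat Q-q_*\|\ge\gamma^{1+(\ell+1)K}H.$$
*There is also an MDP on these states in which its output policy loses at least this much.*

*Proof.* See Appendix A.4. ∎

The construction compares a tree that has one secret good exit with a tree whose exits are all slightly good. When the secret is uniformly random, the two produce the same trajectory law but have very different optimal values. We stack $K$ levels of such trees, in the spirit of the nested trace equivalences of Milner (1980). A resisting oracle (Nemirovski & Yudin, 1983) then uses Tverberg's theorem to prevent the names of the states from revealing anything.

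Fix any width $w\ge1$. Let $K_*(\eta)$ be the least $K$ such that, for every finite state set, some deterministic $K$-round method of width $w$ guarantees $\|\widehat Q-q_*\|\le\eta H$.

**Corollary 1.** *For $A\ge2$, $H\ge4$, and $0<\eta\le1/2$,*
$$K_*(\eta)=\Theta\Big(\frac{H\ln(1/\eta)}{1+\log_AH}\Big),$$
*with universal constants. For fixed $A$, as $H\to\infty$ and $\eta\to0$,*
$$K_*(\eta)=(1+o(1))\,\frac{H\ln(1/\eta)}{\log_AH}.$$

*Proof.* See Appendix A.5. ∎

To first order, one variable Q(λ) operator per round is therefore as powerful as any fixed number of arbitrary returns.

## 7 Conclusion

For deterministic methods with exact returns and a fixed number of actions, the best dimension-free speedup over value iteration is asymptotically $\log_AH$. The variable Q(λ) operator attains it when combined with softmax behavior and a logarithmic update. Tuning the original gate under ε-greedy behavior does not.

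These results count rounds and say nothing about sample complexity or function approximation. We have not optimized the constants, and Theorem 1 improves on value iteration only at long horizons. Theorem 2 uses a very large state space, although polynomially many states suffice for methods that ignore state names (Appendix A.4). It does not cover randomized methods or other forms of access to the MDP. Whether the speedup survives at a reasonable sampling cost remains open.

# Supplementary Materials

## A Proofs

### A.1 Proof of Proposition 1

Take absorbing states $s_+,s_-,s_\circ$ with rewards $+1,-1,0$, and write $e_0=s_+$. For $j=1,\dots,K+1$, add two states:

- At $e_j$, the action *quit* leads to $s_\circ$ and the action *go* leads to $u_j$. Quit is the action that wins ties.
- At $u_j$, the action *step* leads to $e_{j-1}$ and the action *fall* leads to $s_-$.

Falling pays $-1$, and the other three actions pay $0$. Hence $q_*(e_j,\text{go})=\gamma^{2j}H$.

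At iteration $k$, equation (1) gives weight $g=\lambda_k(1-\epsilon_k/2)$ to the greedy action and weight $p=\lambda_k\chi_k\epsilon_k/2\le g$ to the other action. Their sum $c$ is the same in every state. Define
$$h_0=0,\qquad h_{k+1}=\frac{1+\gamma(1-c)h_k}{1-\gamma c}>0.$$
Taking the largest entry in (1) shows by induction that $Q_k\le h_k$. Solving (1) at the absorbing states gives $Q_k(u_j,\text{fall})=-h_k$ and $Q_k(e_j,\text{quit})=0$.

We claim that
$$Q_k(e_j,\text{go})\le0\ \text{ for }j>k,\qquad Q_k(u_j,\text{step})\le0\ \text{ for }j>k+1.$$
This holds for $k=0$. Assume it holds for $k$, and consider (1) with $L=Q_{k+1}$. For $j>k$, quitting is greedy at $e_j$ and $V(e_j)=0$. Therefore
$$Y(e_j)=p\,Q_{k+1}(e_j,\text{go})\le p\,h_{k+1}. \tag{6}$$

Now let $j>k+1$. At $u_j$, stepping has new value $\gamma Y(e_{j-1})\le p\,h_{k+1}$ and weight at most one. Falling has new value $-h_{k+1}$ and weight at least $p$. Also $V(u_j)\le0$. It follows that $Y(u_j)\le0$, and so $Q_{k+1}(e_j,\text{go})\le0$.

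For $j>k+2$, the equality in (6) now gives $Q_{k+1}(u_j,\text{step})=\gamma Y(e_{j-1})\le0$. This proves the claim. In particular $Q_K(e_{K+1},\text{go})\le0$, whereas the optimal value of this pair is $\gamma^{2K+2}H$. ∎

### A.2 Proof of Proposition 2

Write $\pi$ and $\pi'$ for the policies before and after the round, and $L$ for the table computed in step 2.

**Bounds on the return.** Because $(1-\gamma)H=1$, step 2 says that
$$L=r+\gamma PY,\qquad Y=\gamma J_\tau(\pi,L)+(1-\gamma)J_\tau(\pi,B). \tag{7}$$
We use the usual monotonicity argument for λ-policy iteration (Bertsekas & Ioffe, 1996). The table $L$ is the fixed point of the monotone contraction $q\mapsto\gamma T^\pi_\tau q+(1-\gamma)T^\pi_\tau B$. This map sends $B$ to $T^\pi_\tau B\ge B$, so $L\ge B\ge Q$. Substituting $T^\pi_\tau B\le T^\pi_\tau L$ into the fixed-point equation gives
$$L\le T^\pi_\tau L, \tag{8}$$
and hence $L\le q^\pi_\tau\le q_\tau$.

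Condition (II) gives $T_\tau(Q+Hd)\le Q+d+\gamma Hd=Q+Hd$. Iterating $T_\tau$ yields
$$q_\tau\le Q+Hd. \tag{9}$$
Consequently
$$x:=1+\frac{L-Q}{2\tau'}\in[1,X],$$
and the update $Q'=Q+\tau'\ln x-\tau'$ is well defined.

**Condition (I).** Since $\ln x\le x-1$, we have $Q'\le Q+(L-Q)/2-\tau'\le B'$.

For the second inequality in (I), fix a state. Let $\mu=\operatorname{softmax}(Q/\tau')$, which is proportional to $\pi^{1+\vartheta}$. Put
$$\tilde x=\mathbb E_\mu x\in[1,X],\qquad\sigma^2=\operatorname{Var}_\mu x,\qquad\xi^2=\sum_a\frac{\pi(a)^2}{\mu(a)}-1.$$
Then $\pi'=\mu x/\tilde x$, and
$$\mathbb E_{\pi'}x=\tilde x+\frac{\sigma^2}{\tilde x},\qquad \mathrm{KL}(\pi'\|\mu)\le\frac{\sigma^2}{\tilde x^2}\le\frac{\sigma^2}{\tilde x},\qquad\mathbb E_\pi x\le\tilde x+\sigma\xi.$$
The second relation uses $\ln t\le t-1$, and the third is the Cauchy–Schwarz inequality. Apply (2) at both temperatures, with $f=Q$ and $z=2\tau'(x-1)$. Since $M_{\tau'}Q\ge M_\tau Q$,
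$$J_{\tau'}(\pi',L)-J_\tau(\pi,L)\ \ge\ \tau'\Big(\frac{\sigma^2}{\tilde x}-2\sigma\xi\Big)\ \ge\ -\tau'\xi^2\tilde x\ \ge\ -\tau'\xi^2X. \tag{10}$$

To bound $\xi$, note that $\xi^2=\psi(\vartheta)$, where
$$\psi(t)=\Big(\sum_a\pi(a)^{1-t}\Big)\Big(\sum_a\pi(a)^{1+t}\Big)-1=\sum_{a,a'}\pi(a)\pi(a')\Big[\cosh\Big(t\ln\frac{\pi(a)}{\pi(a')}\Big)-1\Big].$$
The power series of $\cosh$ shows that $\psi(t)/t^2$ is nondecreasing for $t>0$. Let $t_0=1/\log_2A\le1$. Concavity gives $\sum_a\pi(a)^{1-t_0}\le A^{t_0}=2$, so $\psi(t_0)\le1$. The hypothesis of the proposition implies $\vartheta\le t_0$. Therefore $\xi^2\le(\vartheta\log_2A)^2$, and the right side of (10) is at least $-\tau'/H$.

Combining this with (8),
$$T^{\pi'}_{\tau'}B'=T^{\pi'}_{\tau'}L-\gamma\tau'\ \ge\ T^\pi_\tau L-\frac{\tau'}H-\gamma\tau'\ \ge\ L-\tau'=B'.$$

**The residual.** For real numbers $u\le v$, define
$$\phi(u,v)=u+\tau'\ln\Big(1+\frac{v-u}{2\tau'}\Big).$$
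This function is jointly concave and increasing in both arguments. By definition, $Q'+\tau'=\phi(Q,L)$.

We first treat the choice of action. Fix a state, and put $f=M_\tau Q$ and $\bar x=\mathbb E_\pi x$. From (2), (7), and $B\ge Q$, we get $Y-f\ge2\tau'\gamma(\bar x-1)\ge0$. Hence
$$\phi(f,Y)\ge f+\tau'\ln(\gamma\bar x).$$
On the other hand, $e^{Q(a)/\tau'}=(A\pi(a))^{1+\vartheta}e^{f/\tau'}$, so
$$M_{\tau'}Q'+\tau'=f+\tau'\ln\Big(A^\vartheta\sum_a\pi(a)^{1+\vartheta}x(a)\Big)\le f+\vartheta\tau'\ln A+\tau'\ln\bar x.$$
Together these show that, at every state,
$$\phi(f,Y)\ge M_{\tau'}Q'+\tau'-\vartheta\tau'\ln A-\tau'\ln(1/\gamma). \tag{11}$$

Next we treat the transition. Fix a pair $(s,a)$. Condition (II) says that $Q\ge r-d+\gamma Pf$. By (7), we have the convex combination
$$\big(r-d+\gamma Pf,\ L\big)=(1-\gamma)\big((r-d)H,\ rH\big)+\gamma\sum_{s'}P(s'|s,a)\big(f(s'),\ Y(s')\big).$$
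Every point on the right lies in the domain of $\phi$. Monotonicity and Jensen's inequality give
$$Q'+\tau'\ \ge\ r-d+\frac{\tau'\ln X}{H}+\gamma P\phi(f,Y).$$
Substitute (11), and use $\gamma\ln(1/\gamma)\le1-\gamma=1/H$. The result is
$$Q'+\tau'\ \ge\ T_{\tau'}Q'-d+\frac{\tau'\ln X}{H}+\gamma\tau'-\vartheta\tau'\ln A-\frac{\tau'}H,$$
which rearranges to (5). ∎

### A.3 Proof of Theorem 1

Put $\kappa=2e^{m+3}/H$. The assumption on $m$ gives
$$\kappa\le\frac{2}{e^2m^2}\le\ln A,\qquad\kappa\theta\le\frac1H,\qquad\theta<0.004.$$
We prove by induction that $(Q_k,B_k,\tau_k)$ has deficit at most
$$d_k=\max\{2-k\theta,\ \kappa\tau_k\}.$$

For $k=0$ the policy is uniform, and $T^{\pi_0}_{\tau_0}B_0=T_{\tau_0}Q_0=r-\gamma H$. This lies in $[-H,-H+2]$, so (I) and (II) hold.

For the inductive step, apply Proposition 2 with $d=d_k$. Since $d_k\ge\kappa\tau_{k+1}$, we have $X\ge e^{m+3}$. The amount subtracted in (5) is therefore at least $\tau_{k+1}(m+1)/H$.

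If $k<k_0$, then $\vartheta=0$ and the hypothesis of Proposition 2 holds trivially. Because $\tau_0m/H=\theta$, the new residual is at most $d_k-\theta\le d_{k+1}$.

If $k\ge k_0$, then $\vartheta=\theta$ and $d_k=\kappa\tau_k$. In this case $X=1+(1+\theta)e^{m+3}\le2e^{m+3}$, so
$$(\theta\log_2A)^2X\le\frac{2m^2e^{m+3}}{H^2(\ln2)^2}\le\frac{2}{e^2(\ln2)^2H}<\frac1H.$$
Proposition 2 applies, and the new residual is at most
$$\tau_{k+1}\Big(\kappa+\kappa\theta+\frac mH-\frac{m+1}H\Big)\le\kappa\tau_{k+1}=d_{k+1}.$$
This completes the induction.

We now convert the deficit into an error bound. Condition (I) and (3) give $Q_K\le q_{\pi_K}\le q_*$. Inequalities (3) and (9) give $q_*\le Q_K+Hd_K+\gamma H\tau_K\ln A$. Moreover,
$$v_{\pi_K}\ge\mathbb E_{\pi_K}Q_K\ge M_{\tau_K}Q_K\ge\max_aQ_K-\tau_K\ln A.$$
Since $1+\gamma H=H$, both errors in the theorem are at most $H(d_K+\tau_K\ln A)$.

For $K\ge k_0$, this is at most
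$$2H(1+\theta)^{k_0-K}\le2e^{2+\theta}H(1+\theta)^{-K}.$$
For $K<k_0$ we have $K\theta<2$, and it is at most
$$H\max\{3-K\theta,\ 2\}\le2He^{2-K\theta}\le2e^2H(1+\theta)^{-K}.$$
Finally, $2e^{2+\theta}<15$. ∎

### A.4 Proof of Theorem 2

Tverberg's theorem (Tverberg, 1966) states that any family of at least $(n-1)D+1$ points in $\mathbb R^{D-1}$ can be partitioned into $n$ groups whose convex hulls share a point. We use the following immediate consequence.

> **Merging.** Given $nD$ distributions with disjoint supports and an affine map from distributions to $\mathbb R^{D-1}$, there are $n$ mixtures of them that have disjoint supports and the same image.

**States.** Put $N=A^\ell\ge H$. The states are arranged in levels.

- Level $0$ consists of absorbing states $s_+$ and $s_-$ with rewards $+1$ and $-1$. We call them the roots of level $0$. All other rewards are zero.
- Level $i\in\{1,\dots,K\}$ consists of $n_i$ disjoint trees. The nodes of a tree are the action words of length less than $\ell$, and each action appends itself to the word. The $N$ state-action pairs that complete a word of length $\ell$ are the *exits* of the tree.
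- Level $K+1$ is one state $s_0$, all of whose actions are exits.

Each exit of level $i+1$ leads to a distribution over the roots of level $i$. These distributions are the only unspecified part of the MDP.

A *route to level $i$* is a state-action sequence that starts anywhere above level $i$, follows tree edges, passes from exits to roots one level down, and ends at an exit of level $i+1$. The number $p_i$ of such routes depends only on $n_{i+1},\dots,n_K$. We can therefore define, for $i=K,\dots,1$,
$$D_i=wNp_i+1,\qquad n_i=(N+1)D_i^{\,i}.$$

Let $\Gamma$ be a query, $h$ a route to level $i$, and $\nu$ a distribution over the roots of level $i$. Write $\Gamma(h,\nu)$ for the expected return of a trajectory that begins with $h$, draws its next state from $\nu$, and then follows the behavior policy of $\Gamma$. If that policy gives probability zero to the actions of $h$ after the first, set $\Gamma(h,\nu)=0$.

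This quantity is affine in $\nu$ and depends only on the exits at levels up to $i$. It is finite, by integrability in an MDP whose exits follow $h$ and then lead to $\nu$.

**The invariant.** After round $k$, the adversary has fixed the exits at levels up to $k$. It also holds a convex set $C_i$ of distributions over the roots of each level $i=k,\dots,K$. An MDP is *admissible* if it agrees with the fixed exits and every exit of level $i+1>k$ leads to a member of $C_i$. We maintain three properties.

1. $C_k$ is the convex hull of two distributions $x_k,y_k$ with
$$\mathbb E_{x_k}v_*-\mathbb E_{y_k}v_*=\Delta_k:=2H\big(\gamma^\ell(1-1/N)\big)^k.$$
2. For $i>k$, $C_i$ is the convex hull of $(N+1)D_i^{\,i-k}$ distributions with disjoint supports.
3. All admissible MDPs give the same answers in the first $k$ rounds.

For $k=0$, let $x_0,y_0$ be the point masses at $s_+,s_-$, and generate each $C_i$ by point masses.

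Suppose the properties hold after round $k-1$. The method is deterministic, so its round-$k$ queries are the same in all admissible MDPs. Below, $\Gamma$ ranges over these queries.

**Fixing level $k$.** For a word $z$ of length $\ell$, a level-$k$ tree has *type $z$* if exit $z$ leads to $x_{k-1}$ and all other exits lead to $y_{k-1}$. It has *type $\circ$* if every exit leads to $\frac1Nx_{k-1}+(1-\frac1N)y_{k-1}$.

Let $\Gamma_z(h,\nu)$ and $\Gamma_\circ(h,\nu)$ be the values of $\Gamma(h,\nu)$ when every tree in the support of $\nu$ has the indicated type. The law of the path through a tree does not depend on its type, and a trajectory crosses level $k$ only once. For uniformly random $z$, the exit taken therefore equals $z$ with conditional probability $1/N$. Hence
$$\Gamma_\circ(h,\nu)=\frac1N\sum_z\Gamma_z(h,\nu). \tag{12}$$

The map $\nu\mapsto(\Gamma_z(h,\nu))_{\Gamma,z,h}$ has at most $D_k-1$ coordinates. Merge the $(N+1)D_k$ generators of $C_k$ with respect to this map. We obtain $N+1$ distributions with disjoint supports and a common image. Label them $\nu_z$, one for each word, and $\nu_\circ$.

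Give each tree in their supports the corresponding type, and give all other level-$k$ trees type $\circ$. Define
$$x_k=\frac1N\sum_z\nu_z,\qquad y_k=\nu_\circ,$$
and replace $C_k$ by their convex hull. For every route $h$ to level $k$, the common image and (12) give
$$\Gamma(h,x_k)=\frac1N\sum_z\Gamma_z(h,\nu_z)=\frac1N\sum_z\Gamma_z(h,\nu_\circ)=\Gamma(h,y_k). \tag{13}$$

An optimal policy takes exit $z$ in a tree of type $z$. Therefore
$$\mathbb E_{x_k}v_*=\gamma^\ell\,\mathbb E_{x_{k-1}}v_*,\qquad\mathbb E_{y_k}v_*=\gamma^\ell\big(\mathbb E_{x_{k-1}}v_*-(1-1/N)\Delta_{k-1}\big).$$
This proves property 1.

**Restricting the higher levels.** Call level $i$ *hidden* if, for each $\Gamma$ and each route $h$ to level $i$, the value $\Gamma(h,\nu)$ is the same for all $\nu\in C_i$ and all admissible MDPs. By (13), level $k$ is hidden.

Process $i=k+1,\dots,K$ in order, and suppose that level $i-1$ is hidden. A route to level $i$, followed by a path through a level-$i$ tree, is a route to level $i-1$. Conditioning on that path shows that $\Gamma(h,\nu)$ is the same affine function of $\nu$ in every admissible MDP.

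Merge the generators of $C_i$ with respect to $\nu\mapsto(\Gamma(h,\nu))_{\Gamma,h}$, padded with zeros to dimension $D_i-1$. Replace $C_i$ by the convex hull of the resulting distributions. This divides the number of generators by $D_i$ and makes level $i$ hidden. Property 2 follows.

Answers at levels up to $k$ depend only on fixed exits. An answer at a pair of level $i+1>k$ is an average of the constants $\Gamma(h,\cdot)$ over the routes from that pair to level $i$. The weights depend only on the behavior policy. All admissible MDPs thus agree in round $k$. They also agree in earlier rounds, because the admissible set has only shrunk. This proves property 3.

**The final choice.** After $K$ rounds, the output is the same in every admissible MDP. Sending all actions at $s_0$ to $x_K$, rather than to $y_K$, changes $q_*(s_0,\cdot)$ by $\gamma\Delta_K$. One of these two MDPs therefore gives error at least $\gamma\Delta_K/2$.

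The output policy gives probability at most $1/2$ to some action at $s_0$. Send this action to $x_K$ and the others to $y_K$. The policy then loses at least $\gamma\Delta_K/2$ at $s_0$.

Since $1-1/N\ge\gamma$, we have $\gamma\Delta_K/2\ge\gamma^{1+(\ell+1)K}H$. ∎

**Remark.** Suppose that each query sees a visited state only through that state's rows in the earlier answers. Exact Gated Q(λ) and Algorithm 1 are both of this kind. Merging is then unnecessary, and one tree of each type per level suffices.

Indeed, suppose that before round $k$, corresponding nodes have identical rows within each level $i\ge k$. The argument for (12) shows that $x_k$ and $y_k$ produce the same law of observations in round $k$. So do all the trees within any higher level, and the rows at those levels remain identical. The resulting MDP has at most $KA^2H^2+3$ states.

### A.5 Proof of Corollary 1

Since $\ln(1/\gamma)\le1/(H-1)$, Theorem 2 gives
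$$K_*(\eta)\ge\frac{(H-1)\ln(1/\eta)-1}{1+\lceil\log_AH\rceil}.$$
Its proof also covers $K=0$. This yields both lower bounds.

Value iteration gives $K_*(\eta)\le\lceil H\ln(1/\eta)\rceil$. When $H\ge e^6$, Theorem 1 also gives
$$K_*(\eta)\le\Big\lceil\frac{\ln(15/\eta)}{\ln\big(1+m/(H\ln A)\big)}\Big\rceil,$$
where $m\ge1$ solves $m+2\ln m+5=\ln H$. This $m$ is at least $(\ln H)/6$, and $m/\ln H\to1$ as $H\to\infty$.

The asymptotic formula follows from the last display. For the uniform bound, use value iteration when $H<e^6$ or $\log_AH\le1$, and Algorithm 1 otherwise. ∎
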